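\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\adj}{{\rm adj}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A first-moment proof of the approximation to peak detection power}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{ZCS} showed that the probability that a smooth non-centered Gaussian
random field has a local maximum above $u$ is asymptotic to the expected number
$\E[M_u]$ of such maxima when the domain is small, when the threshold is large,
and when the signal is sharp. We give a short proof of all three statements
that never uses the second factorial moment of $M_u$.

The first two statements follow from one inequality, which bounds the relative
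error for all domain sizes and thresholds at once. The third follows from
dominated convergence. The tools are Taylor's formula, Fernique's theorem and
the one-point Kac--Rice formula. The original H\"older condition and the
non-degeneracy of the second derivatives are not needed.
\end{abstract}

\noindent\textbf{Keywords:} Detection power, local maxima, Gaussian random
field, Kac--Rice formula.

\section{Introduction}

A common way to find a signal in a noisy image is to look for local maxima
higher than a threshold $u$. If $M_u$ counts these maxima in the search domain,
the power of the procedure is $\P[M_u\ge1]$. This probability is rarely
computable, whereas its upper bound $\E[M_u]$ is given by the Kac--Rice
formula. The main result of \citet[Theorems 1--3]{ZCS} is that, under smooth
Gaussian noise, the bound is asymptotically exact for a small domain, a large
threshold or a sharp signal.

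Their proof starts from
\[
0\le \E[M_u]-\P[M_u\ge1]\le \tfrac12\E[M_u(M_u-1)]
\]
and treats the factorial moment separately in each scenario, building on
\citet{Piterbarg} and \citet{CS15,CS17}. This means conditioning on two
critical points and controlling a Gaussian law that degenerates as they merge.
Recent work on centered fields relies on the same two-point estimate for small
domains; see \citet[Proposition 2.5]{CHS} and \citet[Lemma 2.5]{Davenport}.

A different approach is known for the tail of the supremum. \citet{TTA} and
\citet{AW} count the local maxima that fail to be global, and use regression on
the height to show that these are rare at high levels. In a related result,
\citet[Theorem 3.5]{CHS} show that a high peak of a centered field is unlikely
to share its excursion cluster with another peak. We borrow the counting device
and the regression from the first two papers. We also use the fact, which
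underlies Piterbarg's two-point estimate, that a nearby second peak makes the
Hessian nearly singular.

In this article we combine these ideas in one pointwise estimate. Conditioned
on a critical point, the field is the height times a fixed bump, plus a
residual independent of the height. Suppose the point is a peak and some point
within distance $\delta$ is at least as high. Taylor's formula then bounds the
height by a multiple of the norm $R$ of the residual, and the Hessian
determinant by a multiple of $\omega(\delta)R^N$, where $\omega$ is a modulus
of continuity. Taking expectations gives, on any set of diameter $\delta$,
\[
0\le 1-\frac{\P[M_u\ge1]}{\E[M_u]}\le C\,\omega(\delta)\,e^{-cu_+^2},
\qquad u_+=\max(u,0).
\]
This contains both the small domain theorem and the large threshold theorem.
For a sharp signal no error estimate is needed, because $\E[M_u]$ has the same
limit as an elementary lower bound for the power.

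Section~\ref{sec:power} contains the proofs, with the theorems numbered as in
\citet{ZCS}. Section~\ref{sec:explicit} recovers their formula for isotropic
noise. Section~\ref{sec:discussion} compares the arguments and discusses the
hypotheses.

\section{Power approximation}\label{sec:power}

\subsection{Setup}

Let $D\subset\R^N$ be a bounded Borel set with non-empty interior. We observe
$X=Z+\theta$, where $Z$ is the noise and $\theta$ is the standardized mean.
Write $r_s(t)=\E[Z(s)Z(t)]$ and $\Lambda_s={\rm Cov}(\nabla Z(s))$.

\begin{assumption}\label{con:1}
On a neighborhood of $\bar D$, the function $\theta$ is $C^2$, and $Z$ is a
centered unit-variance Gaussian field with $C^2$ paths.
\end{assumption}

\begin{assumption}\label{con:2}
For all distinct $s,t\in\bar D$, we have $\Lambda_s\succ0$ and $r_s(t)<1$.
\end{assumption}

These conditions are in force throughout. They follow from the assumptions of
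\citet{ZCS} on a compact domain, which is the setting of their proofs. After
multiplying $Z$ and $\theta$ by a smooth cutoff equal to $1$ near $\bar D$, we
may regard both as $C^2$ functions on a closed ball $K$ containing $\bar D$ in
its interior. The letters $c$ and $C$ denote positive constants that may change
from line to line. They never depend on the location, the threshold or the
subset $B$ below.

\subsection{Peak detection}

A \emph{peak} is a point $s$ with $\nabla X(s)=0$ and $\nabla^2X(s)\prec0$. For
a Borel set $B\subset D$ and $u\in[-\infty,\infty)$, let $M_u(B)$ be the number
of peaks $s\in B$ with $X(s)>u$. We write $M_u$ when the set is clear. The power
is $\P[M_u\ge1]$, and its two approximations are $\E[M_u]$ and
\[
\E[M_u]_{\adj}=\E[M_u]/\max(1,\E[M_{-\infty}]).
\]

\subsection{The field at a critical point}

For $f\in C^2(K)$, let $\|f\|$ be the largest of
\[
\sup|f|,\qquad \sup|\nabla f|,\qquad \sup|\nabla^2f|,\qquad
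\sup_{t\ne t'}\frac{|\nabla^2f(t)-\nabla^2f(t')|}{\omega(|t-t'|)}.
\]
Matrices carry the operator norm, and $\omega$ is a continuous increasing
function with $\omega(0)=0$, chosen so that $\|\theta\|<\infty$ and
$\|Z\|<\infty$ almost surely. If $Z$ and $\theta$ are $C^3$, take
$\omega(\delta)=\delta$. In general, uniform continuity provides
$\delta_k\downarrow0$ such that, with probability at least $1-2^{-k}$, both
Hessians vary by at most $2^{-k}$ over distances up to $\delta_k$. By the
Borel--Cantelli lemma, it suffices to arrange $\omega(\delta_k)=2^{-k}$.

The theorem of \citet{Fernique} states that if $\xi_1,\xi_2,\dots$ are centered
and jointly Gaussian and $S=\sup_n|\xi_n|$ is almost surely finite, then
$\E[e^{cS^2}]<\infty$ for some $c>0$. By continuity, $\|Z\|$ is such a
supremum, so
\begin{equation}\label{eq:fernique}
\E[e^{c\|Z\|^2}]+\E[e^{c\|X\|^2}]<\infty .
\end{equation}
In particular, we may differentiate under expectations, and $\Lambda_s$ is
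continuous in $s$.

Fix $s\in\bar D$ and put $v_s(t)=\Lambda_s^{-1}\E[\nabla Z(s)Z(t)]$. The norms
of $r_s$ and of the components $v_{s,i}$ of $v_s$ are at most
$C\,\E[\|Z\|^2]$. Differentiating $\E[Z(s)^2]=1$ twice gives
\[
v_s(s)=0,\qquad \nabla r_s(s)=0,\qquad \nabla^2r_s(s)=-\Lambda_s .
\]
Hence there is $\beta>0$ such that
\begin{equation}\label{eq:bump}
\Lambda_s\succeq\beta I,\qquad 1-r_s(t)\ge\tfrac12\beta|t-s|^2
\qquad(s,t\in\bar D).
\end{equation}
Indeed, the first bound holds by compactness. The second then holds for small
$|t-s|$ by Taylor's formula, whose remainder is at most
$C\omega(|t-s|)|t-s|^2$, and for the other pairs by compactness and
Assumption~\ref{con:2}.

Define $X^s$ and $W_s$ by the usual Gaussian regression,
\begin{equation}\label{eq:regression}
X^s=X-\nabla X(s)\cdot v_s=X(s)\,r_s+W_s .
\end{equation}
Computing covariances shows that $X^s$ is independent of $\nabla X(s)$, so it
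has the law of $X$ given $\nabla X(s)=0$. It also shows that \emph{$W_s$ is
independent of $X(s)$}. Directly from the definitions,
\begin{equation}\label{eq:residual}
X^s(s)=X(s),\qquad W_s(s)=0,\qquad \nabla W_s(s)=\nabla X^s(s)=0,\qquad
\|W_s\|\le C\|X\| .
\end{equation}
Let $p(s)$ be the density of $\nabla X(s)$ at $0$, and set
\[
H_s=-\nabla^2X^s(s)=X(s)\Lambda_s-\nabla^2W_s(s),\qquad
J_s=\det(H_s)\,\one_{\{H_s\succ0\}} .
\]

We use two general facts about a Gaussian field with $C^2$ paths whose gradient
is non-degenerate at each point. First, almost surely no critical point has a
singular Hessian \citep[Proposition 2.1]{AAL}, so every interior local maximum
is a peak. Second, the Kac--Rice formula \citep[Theorems 1 and 2]{AW} holds:
for every Borel function $w\ge0$ on $\bar D\times C^2(K)$,
\begin{equation}\label{eq:KR}
\E\Big[\sum_{\text{peaks }s\in\bar D}w(s,X)\Big]
=\int_{\bar D}p(s)\,\E[J_s\,w(s,X^s)]\,ds .
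\end{equation}
The cited formula sums over all critical points, with $|\det H_s|$ in place of
$J_s$ and with bounded continuous weights. Its two sides are thus equal finite
measures, so it extends to Borel weights. Including the indicator of a negative
definite Hessian in the weight gives \eqref{eq:KR}.

\subsection{A bound on the relative error}

The next result covers the first two scenarios together.

\begin{prop}\label{prop:main}
For every Borel set $B\subset D$ of diameter at most $\delta$ and every
$u\in[-\infty,\infty)$,
\[
0\le\E[M_u(B)]-\P[M_u(B)\ge1]\le C\,\omega(\delta)\,e^{-cu_+^2}\,\E[M_u(B)].
\]
\end{prop}

\begin{proof}
Call $s$ \emph{dominated} for $f$ if $f(t)\ge f(s)$ for some
$t\in\bar B\setminus\{s\}$. This is a Borel condition on $(s,f)$, because it is
closed when we require $|t-s|\ge1/n$. At most one point of $B$ is not
dominated. Therefore $M_u(B)-\one_{\{M_u(B)\ge1\}}$ lies between $0$ and the
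number of dominated peaks in $B$ above $u$. Let $A_s$ be the event that $s$ is
dominated for $X^s$. By \eqref{eq:KR}, it suffices to show for each $s\in B$
that
\begin{align}
\E[J_s\one_{A_s}\one_{\{X(s)>u\}}]&\le C\,\omega(\delta)\,e^{-cu_+^2}\,
\P[X(s)>u],\label{eq:upper}\\
\E[J_s\one_{\{X(s)>u\}}]&\ge c\,\P[X(s)>u].\label{eq:lower}
\end{align}
Write $x=X(s)$ and $R=\|W_s\|$, and recall that these are independent.

Suppose that $H_s\succ0$ and that $A_s$ occurs, with $X^s(t)\ge X^s(s)$. If
$x\ge0$, then \eqref{eq:bump}--\eqref{eq:residual} give
\[
\tfrac12\beta x|t-s|^2\le x(1-r_s(t))\le W_s(t)\le\tfrac12R|t-s|^2 .
\]
If $x<0$, then $0\prec H_s\preceq(\beta x+R)I$. In both cases
$\beta|x|\le R$, and so $\|X^s\|\le CR$. Taylor's formula now yields
\[
0\le X^s(t)-X^s(s)\le
\tfrac12\big(C\omega(\delta)R-\lambda_{\min}(H_s)\big)|t-s|^2 .
\]
Thus one eigenvalue of $H_s$ is at most $C\omega(\delta)R$, and the others are
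at most $CR$. We conclude that
\[
J_s\one_{A_s}\one_{\{x>u\}}\le
C\omega(\delta)\,R^N\one_{\{R>\beta u\}}\,\one_{\{x>u\}} .
\]
Since $R\le C\|X\|$, the bound \eqref{eq:fernique} gives
$\E[R^N\one_{\{R>\beta u\}}]\le Ce^{-cu_+^2}$. Independence then proves
\eqref{eq:upper}.

For \eqref{eq:lower}, choose $m$ such that $\P[R\le m]\ge1/2$ for all $s$, and
put $u_0=(m+1)/\beta$. If $R\le m$ and $x>u_0$, then $H_s\succeq I$ and
$J_s\ge1$. By independence,
\[
\E[J_s\one_{\{x>u\}}]\ge\tfrac12\P[x>\max(u,u_0)]
\ge\tfrac12\P[x>u_0]\,\P[x>u].
\]
Finally, $\P[x>u_0]\ge c$ because $x\sim N(\theta(s),1)$ and $\theta$ is
bounded.
\end{proof}

\subsection{Small domain}

We first let the diameter tend to zero.

\begin{thm}\label{thm:small}
Let $M_u$ count peaks in the open cube of side $\epsilon$ centered at an
interior point $s_0$ of $D$. As $\epsilon\to0$, uniformly in $u$,
\[
\P[M_u\ge1]=\E[M_u](1-o(1))=\E[M_u]_{\adj}(1-o(1)).
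\]
\end{thm}

\begin{proof}
Proposition~\ref{prop:main} bounds the relative error by
$C\omega(\sqrt N\epsilon)$. Since $p$ is bounded and $J_s\le C\|X\|^N$, formula
\eqref{eq:KR} gives $\E[M_{-\infty}]\le C\epsilon^N$. Hence
$\E[M_u]_{\adj}=\E[M_u]$ for small $\epsilon$.
\end{proof}

\subsection{Large threshold}

We now keep the domain fixed, with $M_u=M_u(D)$, and raise the threshold.

\begin{thm}\label{thm:large}
There is $\alpha>0$ such that, as $u\to\infty$,
\[
\P[M_u\ge1]=\E[M_u]\big(1-o(e^{-\alpha u^2})\big),
\]
with a non-negative error term.
\end{thm}

\begin{proof}
Apply Proposition~\ref{prop:main} with $B=D$ and take $\alpha=c/2$.
\end{proof}

\subsection{Sharp signal}

Let $h$ be $C^2$ near $\bar D$. We call $h$ \emph{unimodal} with mode $s_0$ if
$s_0$ is interior to $D$, is the only critical point of $h$ in $\bar D$, and
$Q=-\nabla^2h(s_0)\succ0$. \citet{ZCS} leave the word undefined, but their use
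of Laplace's method relies on these properties; see also
Section~\ref{sec:hyp}. Let $\Phi$ and $\phi$ be the standard Gaussian
distribution function and density.

\begin{thm}\label{thm:sharp}
Let $\theta=ah+\theta_0$, where $h$ is unimodal with mode $s_0$ and $h(s_0)=0$.
For fixed $u$, as $a\to\infty$,
\[
\P[M_u\ge1]=\E[M_u]+o(1)=\E[M_u]_{\adj}+o(1)=\Phi(\theta_0-u)(1+o(1)).
\]
\end{thm}

\begin{proof}
Here $a\ge1$, the modulus $\omega$ is chosen for $Z$ alone, and constants do
not depend on $a$.

Take a closed ball $B\subset D$ centered at $s_0$ and $b>0$ with $h\le-b$ on
$\partial B$. If $2\|Z\|<ab$, then $X<X(s_0)$ on $\partial B$, so $X$ has a
local maximum inside $B$ of height at least $X(s_0)=Z(s_0)+\theta_0$. Therefore
\[
\Phi(\theta_0-u)-\P[2\|Z\|\ge ab]\le\P[M_u\ge1]\le\E[M_u].
\]
It remains to show that $\E[M_u]\to\Phi(\theta_0-u)$ for every
$u\in[-\infty,\infty)$. The case $u=-\infty$ gives $\E[M_{-\infty}]\to1$, which
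takes care of the adjusted version.

Substituting $s=s_0+y/a$ in \eqref{eq:KR}, we obtain
\[
\E[M_u]=\int_{a(D-s_0)}p(s)\,\E[a^{-N}J_s\one_{\{X(s)>u\}}]\,dy .
\]
Here $p(s)=q_s(-a\nabla h(s))$, where $q_s$ is the $N(0,\Lambda_s)$ density.
By \eqref{eq:regression},
\[
H_s=-\nabla^2X(s)+\sum_{i=1}^N\partial_iX(s)\,\nabla^2v_{s,i}(s),
\]
where the matrices $\nabla^2v_{s,i}(s)$ are bounded and do not depend on $a$.
For fixed $y$, it follows that
\[
p(s)\to q_{s_0}(Qy),\qquad H_s/a\to Q,\qquad X(s)\to Z(s_0)+\theta_0 .
\]
Unimodality gives $|\nabla h(s)|\ge c|s-s_0|$ on $\bar D$, so
$p(s)\le Ce^{-c|y|^2}$. Also $a^{-N}J_s\le C(1+\|Z\|)^N$. Since
$Z(s_0)+\theta_0\ne u$ almost surely, dominated convergence yields
\[
\E[M_u]\to\Phi(\theta_0-u)\int_{\R^N}q_{s_0}(Qy)\det Q\,dy
=\Phi(\theta_0-u).\qedhere
\]
\end{proof}

\section{Explicit formula under isotropy}\label{sec:explicit}

For completeness, we check that the isotropic formula of \citet{ZCS} needs no
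further regularity. The calculation is theirs, and goes back to \citet{CS18}
for centered fields. Suppose that $r_s(t)=\rho(|t-s|^2)$ near $\bar D$, and
write $\rho'=\rho'(0)$, $\rho''=\rho''(0)$ and $\kappa=-\rho'/\sqrt{\rho''}$.
Let $G$ be a centered symmetric Gaussian matrix with
\[
\E[G_{ij}G_{kl}]=\tfrac12(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})
+\tfrac12(1-\kappa^2)\delta_{ij}\delta_{kl}.
\]

\begin{thm}\label{thm:iso}
Let $\Theta(s)$ be the diagonal matrix of eigenvalues of $\nabla^2\theta(s)$,
and put $T(s,x)=G-\kappa(x-\theta(s))I/\sqrt2+\Theta(s)/\sqrt{8\rho''}$. Then
\[
\E[M_u]=\Big(\frac{2\rho''}{-\pi\rho'}\Big)^{N/2}\int_D
e^{|\nabla\theta(s)|^2/(4\rho')}\int_u^\infty\phi(x-\theta(s))\,
\E\big[|\det T(s,x)|\one_{\{T(s,x)\prec0\}}\big]\,dx\,ds .
\]
\end{thm}

\begin{proof}
Let subscripts on $Z$ denote partial derivatives at $s$. Differentiating the
covariance gives $\Lambda_s=-2\rho'I$, $\E[Z_iZ_{jk}]=0$ and
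$\E[Z_{ij}Z_{kl}]=4\rho''(\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}
+\delta_{il}\delta_{jk})$. Hence $H_s=-\nabla^2X(s)$, and
$(\nabla^2Z(s)-2\rho'Z(s)I)/\sqrt{8\rho''}$ is a copy of $G$ independent of
$Z(s)$. The law of $G$ is invariant under orthogonal conjugation. So, given
$X(s)=x$, the eigenvalues of $-H_s$ are distributed as those of
$\sqrt{8\rho''}\,T(s,x)$. Insert this and
$p(s)=(-4\pi\rho')^{-N/2}e^{|\nabla\theta(s)|^2/(4\rho')}$ into \eqref{eq:KR}.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Comparison with earlier proofs}

The factorial moment approach needs the two-point Kac--Rice formula, a bound on
the singular joint density of two nearby gradients, and bounds on conditional
moments of two determinants. For large thresholds it also needs Piterbarg's
super-exponential estimate and a separate lower bound on $\E[M_u]$. Here these
steps are replaced by the two Taylor inequalities in
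Proposition~\ref{prop:main} and the elementary bound \eqref{eq:lower}.

\citet{TTA} and \citet{AW} study the supremum on a stratified set and obtain
explicit exponents for the error. We do not identify the constant $c$. In
return, the factor $\P[X(s)>u]$ cancels between \eqref{eq:upper} and
\eqref{eq:lower}. Neither the mean function nor the boundary of the domain
needs any analysis, and the same estimate handles small domains. It also gives
a joint rate: when $Z$ and $\theta$ are $C^3$, the relative error on a cube of
side $\epsilon$ is at most $C\epsilon e^{-cu_+^2}$.

\subsection{The hypotheses}\label{sec:hyp}

Some restriction on the domain is necessary in Theorem~\ref{thm:large}, since
$\E[M_u]=\infty$ for stationary noise and zero mean on all of $\R^N$.

Theorem~\ref{thm:sharp} would be false if unimodality were understood without
any condition on the curvature at the mode. Take $D=[-1,1]$, $h(0)=0$ and
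$h'(s)=-s^3(2+\sin(1/s))$. This function is $C^2$, and its only critical point
is its maximum at $0$. Consider the event that $z=Z'(0)>0$ and
$Z(0)+\theta_0>u$, which has positive probability. The interval
$\{s:2z/5\le as^3\le z/2\}$ shrinks to $0$ as $a\to\infty$, and $ah\to0$
uniformly on it. For large $a$, therefore, $X>u$ on this interval, with $X'>0$
where $\sin(1/s)=-1$ and $X'<0$ where $\sin(1/s)=1$. The number of these
alternations grows like $a^{1/3}$. By Fatou's lemma $\E[M_u]\to\infty$, while
the power is at most $1$.

\end{document}
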